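\documentclass{article}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Solving generalized Pig games by merging lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Crocce and Mordecki states that, for a fixed die, the value and an optimal strategy of the generalized Pig game can be found in $O(\mathbf{s}\log\mathbf{s})$ arithmetic operations and comparisons, $\mathbf{s}$ being the number of states. We give a short, self-contained proof, which also lowers the bound to $O(\mathbf{s})$. The functions that describe a turn, once suitably indexed, do not depend on the score at which the turn began. Each of them can therefore be computed just once, by merging sorted lists.
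\end{abstract}

\section{Introduction}

In the dice game Pig, two players race to $100$ points. A turn is a sequence of rolls whose results add up to a provisional score. A roll of one wipes out this score and ends the turn. After any other result the player chooses between rolling again and \emph{holding}, that is, banking the provisional score and passing the die.

In the \emph{generalized Pig game} (GPG) of Crocce and Mordecki \cite{cm}, the target is $N$ points, the die shows $0,1,\dots,n$ with probabilities $p_0,p_1,\dots,p_n$, and the losing face is $0$. Pig corresponds to $N=100$, $n=6$, $p_1=0$ and all other probabilities equal to $1/6$. With a fair coin, $p_0=p_1=1/2$, the game is called Piglet.

The optimal stopping problem for a single turn of Pig was solved by Roters \cite{roters}. Neller and Presser \cite{np} computed optimal play for two players by value iteration, grouping the states by the sum of the scores. Fang, Glenn and Kruskal \cite{fgk} gave retrograde approximation algorithms for jeopardy games. More recently, Jehn \cite{jehn} treated the coin game by comparing strategies and by an iterative method. All these are turn-based stochastic games, whose complexity was studied by Condon \cite{condon} in the form of simple stochastic games. For that class, Soleymani and Farina \cite{sf} have recently given a quasipolynomial algorithm.

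The work closest to ours is \cite{cm}, whose Theorem 3.1 states that the GPG can be solved exactly in $O(N^3\log N)$ steps. Its authors proceed backwards through the pairs of scores and reduce each pair to two piecewise linear equations in two unknowns. They show that the functions involved are convex, identify a slope with a hitting probability, and deduce that the system has a unique solution. They then construct and solve the system with two algorithms from computational geometry, one intersecting half-planes and the other polygonal lines.

In this paper we give a simpler proof of that theorem. From \cite{cm} we keep the model, the reduction to two unknowns, and the observation that a maximum with a constant creates at most one corner. We prove whatever we use. Our contribution is to notice that the functions built for one pair of scores are the very ones needed for later pairs, so that a single two-line recursion produces all of them. Convexity, the slope computation, the uniqueness argument and both geometric algorithms can then be dropped, and the factor $\log N$ goes with them. As in \cite{cm}, a \emph{step} is an arithmetic operation or a comparison of real numbers; we do not count bit operations.

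Section \ref{s:model} sets up the model and its Bellman equations. Section \ref{s:main} contains the theorem, the algorithm and the proof. Section \ref{s:example} works through a small example, and Section \ref{s:conclusions} concludes.

\section{The mathematical model}\label{s:model}

If $p_0=1$, nobody ever scores or makes a choice, and there is nothing to compute. We assume from now on that $p_0<1$.

\subsection{States and payoffs}

Call the player who has the die the \emph{mover}. A state consists of the identity of the mover and a triple $(a,b,\tau)$. Here $a,b\in\{1,\dots,N\}$ are the points that the mover and the opponent have yet to bank, and $\tau\in\{0,\dots,a+n-1\}$ is the provisional score. The number $\mathbf{s}$ of states is at least $N^3$, and it is of order $N^3$ when $n$ is fixed.

Player one starts at $(N,N,0)$. As soon as $\tau\geq a$, the game ends and the mover wins. Player one maximizes the probability that he wins, and player two minimizes it. Strategies may be randomized and may depend on the whole history.

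\subsection{Actions and probability transitions}

The mover must roll if $\tau=0$, and may roll or hold if $0<\tau<a$. Holding passes the die and leads to $(b,a-\tau,0)$. A roll of $0$ passes the die and leads to $(b,a,0)$. A roll of $k\geq1$ leads to $(a,b,\tau+k)$ with the same mover.

\subsection{Game value and Bellman equations}

For a real function $v$ on the triples, put
\[
v_{roll}(a,b,\tau)=p_0\bigl(1-v(b,a,0)\bigr)+\sum_{k=1}^n p_k\,v(a,b,\tau+k),\qquad 0\leq\tau<a.
\]
The Bellman equations are
\begin{equation}\label{eq:bellman}
v(a,b,\tau)=
\begin{cases}
v_{roll}(a,b,0), & \tau=0,\\
\max\{1-v(b,a-\tau,0),\ v_{roll}(a,b,\tau)\}, & 0<\tau<a,\\
1, & \tau\geq a.
\end{cases}
\end{equation}
Any solution of these equations solves the game. This is a standard fact about transient games (see \cite[Chapter 4]{fv}, and \cite{cm0} for Pig and for the termination argument below), and it is taken as known in \cite{cm}. We include a proof for completeness.

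\begin{proposition}\label{p:verification}
Let $v$ solve \eqref{eq:bellman}. Then choosing at each decision an action that attains the maximum in \eqref{eq:bellman} is optimal for either player, and $v(a,b,\tau)$ is the mover's winning probability under optimal play.
\end{proposition}

\begin{proof}
While the game lasts, $0<a+b-\tau\leq 2N$. This quantity is unchanged by holding and falls by at least one with each nonzero roll. As every hold is followed by a roll, an endless game requires infinitely many rolls without $2N$ consecutive nonzero results. Hence the game ends almost surely, whatever the strategies.

Let one player follow the stated rule and the other play arbitrarily. After $t$ moves, let $M_t$ be the current value of $v$ if the former is the mover, and of $1-v$ otherwise; keep $M_t$ constant once the game ends. By \eqref{eq:bellman}, $\mathbf{E}M_{t+1}\geq\mathbf{E}M_t$. Moreover, $M_t$ is bounded and converges almost surely to the indicator that this player wins. He therefore wins with probability at least $M_0$. So the rule guarantees $v$ to the mover and $1-v$ to the opponent, and since these add up to one, neither can guarantee more.
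\end{proof}

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
The value and an optimal strategy of the GPG with faces $0,\dots,n$ and target $N$ can be computed exactly in $O(nN^3)$ steps, with an absolute implied constant. For fixed $n$ this is $O(N^3)=O(\mathbf{s})$, and in particular $O(\mathbf{s}\log\mathbf{s})$.
\end{theorem}

The idea is as follows. In the middle of a turn, the score at which the turn began matters only through one number: the opponent's winning probability $y$ after a roll of $0$. We leave $y$ as a free variable, in the spirit of Whittle's variable retirement reward \cite{whittle}, and describe the mover by the points he lacks \emph{after} counting his provisional score.

Accordingly, we shall construct numbers $u(a,b)$ and functions $F_{a,b}$, $G_{a,b}$ on $[0,1]$ such that, for all $1\leq a,b\leq N$,
\begin{align}
F_{a,b}(y)&=p_0(1-y)+\sum_{k=1}^n p_k\,G_{a-k,b}(y),\label{eq:F}\\
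G_{a,b}(y)&=\max\{1-u(b,a),\ F_{a,b}(y)\},\label{eq:G}
\end{align}
with the convention $G_{i,b}\equiv1$ for $i\leq0$, and
\begin{equation}\label{eq:u}
u(a,b)=F_{a,b}\bigl(u(b,a)\bigr).
\end{equation}
One should think of $F$ as the value of rolling, of $G$ as the value of the better action, and of $u$ as the value at the start of a turn.

\subsection{Pseudo-code for solving the game}

Algorithm \ref{algo} solves \eqref{eq:F}--\eqref{eq:u}, storing each function for later use, and then fills in the states in the middle of a turn.

\begin{algorithm}[ht]
\caption{Solution of the GPG.}\label{algo}
\begin{algorithmic}[1]
\For{$1\leq a\leq b\leq N$, in order of increasing $a+b$}
  \State Compute $F_{a,b}$ and $F_{b,a}$ from \eqref{eq:F}.
  \State Find a fixed point $x$ of $F_{a,b}\circ F_{b,a}$ if $a<b$, or of $F_{a,a}$ if $a=b$.
  \State Set $u(a,b)=x$ and $u(b,a)=F_{b,a}(x)$.
  \State Compute $G_{a,b}$ and $G_{b,a}$ from \eqref{eq:G}.
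\EndFor
\State Set $v(a,b,0)=u(a,b)$ for all $a,b$.
\State For all $a,b$ and for $\tau=a-1,\dots,1$, compute $v(a,b,\tau)$ from \eqref{eq:bellman} and record an action attaining the maximum.
\end{algorithmic}
\end{algorithm}

\subsection{Computing with polygonal functions}

Call a function on $[0,1]$ \emph{polygonal} if it is continuous and consists of finitely many affine pieces. Its \emph{corners} are the points of $(0,1)$ where the slope changes. We store such a function $f$ as its \emph{table}: the list of points $(t,f(t))$, where $t$ runs in increasing order through $0$, the corners and $1$.

Merging with the table and interpolating evaluates $f$ along any sorted list of arguments, in a number of steps linear in the two lengths. Points of a list at which the slope does not change can be deleted in one pass, and we always delete them.

\begin{proposition}\label{p:tables}
Let $f$ and $g$ be polygonal, with $\ell$ and $m$ corners respectively. Each of the following can be computed from their tables in $O(\ell+m+1)$ steps.
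\begin{enumerate}
\item[\rm(a)] The table of a linear combination of $f$ and $g$. Each of its corners is a corner of $f$ or of $g$.
\item[\rm(b)] The table of $f\circ g$, if $g$ is non-increasing with values in $[0,1]$. At most $\ell$ of its corners are not corners of $g$.
\item[\rm(c)] A fixed point of $f$, if $f$ has values in $[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Merge the two lists of abscissas and evaluate both functions along the result.

(b) The ordinates in the table of $g$ are sorted, so we can merge them with the corners of $f$. Whenever a corner $c$ of $f$ lies strictly between two consecutive ordinates, insert in the list the point $(t,c)$ of the corresponding segment of $g$. By monotonicity this happens at most once for each $c$. Now $g$ maps each interval between consecutive abscissas affinely into an interval on which $f$ is affine. It remains to evaluate $f$ along the ordinates.

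(c) Scan for the first abscissa $t$ with $f(t)\leq t$, which exists because $f(1)\leq1$. If $t=0$, it is a fixed point. Otherwise the segment ending at $t$ starts above the diagonal and meets it, and one linear equation gives the meeting point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{The algorithm is well defined.} We show by induction on $a+b$ that all $F_{a,b}$ and $G_{a,b}$ are non-increasing polygonal maps of $[0,1]$ into itself. Line 2 takes convex combinations of such maps, namely of $1-y$, the constant $1$, and functions $G$ with a smaller sum of indices. By Proposition \ref{p:tables}(b,c), line 3 finds a fixed point. Line 4 then gives numbers in $[0,1]$ that satisfy \eqref{eq:u} for both $(a,b)$ and $(b,a)$. Line 5 takes maxima with constants in $[0,1]$, which preserves the stated properties.

\emph{It solves the game.} Define
\[
v(a,b,0)=u(a,b),\qquad v(a,b,\tau)=G_{a-\tau,b}\bigl(u(b,a)\bigr)\quad(\tau\geq1).
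\]
By \eqref{eq:F}, we have $v_{roll}(a,b,\tau)=F_{a-\tau,b}(u(b,a))$ for $0\leq\tau<a$. The three cases of \eqref{eq:bellman} thus become, respectively, equation \eqref{eq:u}, equation \eqref{eq:G} for the pair $(a-\tau,b)$, and the convention $G_{i,b}\equiv1$ for $i\leq 0$. So $v$ solves \eqref{eq:bellman}, and it is the function computed in lines 7 and 8. By Proposition \ref{p:verification}, the value of the game is $u(N,N)$ and the recorded actions are optimal.

\emph{It takes $O(nN^3)$ steps.} Fix $b$, and let $C_a$ be the set of all corners of the functions $G_{i,b}$ with $i\leq a$, so that $C_0=\emptyset$. The corners of $F_{a,b}$, and of every partial sum in \eqref{eq:F}, lie in $C_{a-1}$. Also $G_{a,b}=h\circ F_{a,b}$, where $h(z)=\max\{1-u(b,a),z\}$ has at most one corner. Proposition \ref{p:tables}(b) gives $|C_a|\leq|C_{a-1}|+1$. Hence all these functions have at most $N$ corners, and the composition in line 3 has at most $2N$.

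Each of the at most $N^2$ passes through lines 2--5 therefore consists of $O(n)$ operations on tables, each costing $O(N)$ steps. Lines 7 and 8 compute at most $N^3$ numbers at $O(n)$ steps each.
\end{proof}

\begin{remark}
In the notation of \cite{cm}, our $G_{i,b}$ is $f_{a,b,i}$ for \emph{every} $a>i$, and our $F_{a,b}$ is $f_{a,b}$. Algorithm 2 of that paper builds the whole sequence $f_{a,b,1},f_{a,b,2},\dots$ anew for each pair. Its cost is estimated there through the intersection of $a$ half-planes, whose equations are written down only for Piglet. Here \eqref{eq:F} yields the table of $F_{a,b}$ directly, for any die, from $n$ tables already at hand.
\end{remark}

\section{Example: the Piglet game}\label{s:example}

Let $p_0=p_1=1/2$ and $N=3$. Then $F_{1,b}(y)=1-y/2$ for every $b$. Its fixed point is $u(1,1)=2/3$, so $G_{1,1}=F_{1,1}$ and $F_{2,1}(y)=1-3y/4$. Next, $F_{1,2}(F_{2,1}(x))=1/2+3x/8$, which gives $u(1,2)=4/5$ and $u(2,1)=2/5$. The next three passes give
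\[
u(1,3)=\tfrac89,\quad u(3,1)=\tfrac29,\quad u(2,2)=\tfrac47,\quad u(2,3)=\tfrac8{11},\quad u(3,2)=\tfrac4{11}.
\]

Table \ref{table} lists the functions with second index $3$. Each row comes from the one above, by a maximum with a constant or by an average with $1-y$. The last segment of $F_{3,3}$ has equation $9/11-y/2$ and meets the diagonal at $u(3,3)=6/11$. These values agree with \cite[Table 2]{cm}.

\begin{table}[ht]
\centering
\caption{Tables for Piglet when the opponent needs three points.}\label{table}
\smallskip
\begin{tabular}{c|llll}
\hline
$F_{1,3}$ & $(0,1)$ & & & $(1,\,1/2)$\\
$G_{1,3}$ & $(0,1)$ & $(4/9,\,7/9)$ & & $(1,\,7/9)$\\
$F_{2,3}$ & $(0,1)$ & $(4/9,\,2/3)$ & & $(1,\,7/18)$\\
$G_{2,3}$ & $(0,1)$ & $(4/9,\,2/3)$ & $(50/99,\,7/11)$ & $(1,\,7/11)$\\
$F_{3,3}$ & $(0,1)$ & $(4/9,\,11/18)$ & $(50/99,\,56/99)$ & $(1,\,7/22)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s:conclusions}

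When the value of a lost turn is treated as a variable, all turns played against the same opposing score share one sequence of polygonal functions. Merging and linear interpolation then suffice to solve the GPG exactly. For a fixed die this takes $O(\mathbf{s})$ arithmetic operations and comparisons, which is the best possible order for an algorithm that lists an action for every state.

\begin{thebibliography}{99}

\bibitem{condon} A. Condon, The complexity of stochastic games, \emph{Information and Computation} \textbf{96} (1992), 203--224.

\bibitem{cm0} F. Crocce and E. Mordecki, Optimal minimax strategy in a dice game, arXiv:0912.5518.

\bibitem{cm} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707 (2018).

\bibitem{fgk} H. Fang, J. Glenn and C. P. Kruskal, Retrograde approximation algorithms for jeopardy stochastic games, \emph{ICGA Journal} \textbf{31}(2) (2008).

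\bibitem{fv} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, New York, 1997.

\bibitem{jehn} R. Jehn, Optimal strategy in the game Risk or Safety, arXiv:2603.01002 (2026).

\bibitem{np} T. Neller and C. Presser, Optimal play of the dice game Pig, \emph{The UMAP Journal} \textbf{25} (2004), 25--47.

\bibitem{roters} M. Roters, Optimal stopping in a dice game, \emph{Journal of Applied Probability} \textbf{35} (1998), 229--235.

\bibitem{sf} A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122 (2026).

\bibitem{whittle} P. Whittle, Multi-armed bandits and the Gittins index, \emph{Journal of the Royal Statistical Society, Series B} \textbf{42} (1980), 143--149.

\end{thebibliography}
\end{document}
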